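# Dimension Independent Covering Numbers Do Not Imply Stable Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized linear classifiers are known to satisfy dimension independent covering number bounds for data bounded in a $p$-norm, $2\le p<\infty$, and to be stable under small errors in the data. In this paper, we show that the second property cannot be extended to all norms that have the first. For each $\delta\in(0,1]$, we construct a norm whose covering numbers satisfy the Euclidean bounds up to universal constants, but for which no accurate rule with linear output is stable. Any rule that gives its training example a score of at least one changes its weight vector by a universal constant, in the dual norm, when some unit example is moved by at most $\delta$. The rule need not be based on regularization, and its weights need not be bounded. The dimension is at most doubly exponential in a power of $1/\delta$. As a consequence, we obtain a Banach space of type 2 with no uniformly continuous choice of functionals that norm the unit vectors even up to a constant factor.

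## 1 Introduction

This paper concerns two properties that one would like a linear classifier to have in high dimensions. It should generalize from a sample whose size does not depend on the dimension, and it should be insensitive to small errors in the data. Zhang [18] studied both properties for the method

$$\inf_w\ E_{x,y}f(w^Txy)+\lambda g(w), \tag{1}$$

where $f$ is a loss function and $g$ is a penalty.

For data in the unit ball of a $p$-norm, $2\le p<\infty$, and weights in the dual ball, Theorem 2.7 of [18] bounds the logarithm of the $\infty$-norm covering number on $n$ points by $O(p\,\epsilon^{-2}\ln(n/\epsilon))$. For $p=2$, Theorem 2.4 there gives a 2-norm bound that is also free of $n$. On the numerical side, Theorem 4.3 of [18] shows that a perturbation $x\to x+\Delta x$ which changes the risk by at most $\epsilon$ moves the solution by at most $2\epsilon/\lambda$ in the Bregman distance of $g$. When $g$ is uniformly convex, this controls the change of $w$ independently of the dimension. The report suggests that these two phenomena are related.

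We ask how far the perturbation theorem can be extended to other norms. Stability implies generalization (see [5] and Proposition 2.1 below). The best one could hope for is therefore that every norm with dimension independent covering numbers admits some stable rule, not necessarily of the form (1). A converse of this kind is true when stability refers to replacing one example in a large sample [15].

The closest earlier examples are the nonreflexive spaces of type 2 constructed by James [7] and by Pisier and Xu [13]. They have Euclidean covering number bounds but no bounded uniformly convex penalty on the dual ball, so the argument of [18] does not apply to them. It is also classical that the exact maximum margin solution for one example is uniformly continuous only for uniformly smooth norms [3]. Neither fact excludes a stable rule which is obtained in some other way and settles for a fraction of the best margin. For learning with general norms, see also [16] in the online model and [2] in the statistical model.

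We give a lower bound for all rules with linear output. For each $\delta\in(0,1]$, Theorem 4.1 provides a norm in dimension $d\le\exp\exp(C\delta^{-16})$ such that

$$\ln\mathcal N_2(\epsilon,n)\le C/\epsilon^2,\qquad \ln\mathcal N_\infty(\epsilon,n)\le C\ln(2n)/\epsilon^2 .$$

Nevertheless, if $A$ is any map with $A(x)^Tx\ge1$ on the unit sphere, then there are unit vectors $x,x'$ with

$$\|x-x'\|\le\delta,\qquad \|A(x)-A(x')\|_*\ge c .$$

Here $C$ and $c$ are universal positive constants. We know of no earlier example with both properties.

Our data are flows on a regular graph of large girth. The example attached to a vertex is the average of the unit flows leaving it. An edge is counted with opposite signs at its two ends, so weights that score their own examples well must differ across some edge. A related obstruction for graphs of large girth appears in [17]. The work lies in finding a norm of type 2 in which these examples are not small, while adjacent ones are close. We first do this on the infinite tree, combining the interpolation norm of [13] with the uniformly bounded representations of Pytlik and Szwarc [14]. We then transfer the norm to a finite graph at the cost of a constant factor in the type.

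The remaining sections are arranged as follows. Section 2 relates covering numbers, type and stability. Section 3 builds the norm on the tree. Section 4 carries out the transfer and proves the lower bound. Section 5 comments on the result.

## 2 Generalization and stability for general norms

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The symbols $\xi_i$ denote independent standard Gaussian variables.

### 2.1 Covering numbers

Let $\|\cdot\|$ be a norm on $R^d$, and let $\|\cdot\|_*$ be its dual. By homogeneity, it is enough to consider data and weights in the unit balls.

**Definition 2.1** *$\mathcal N_\infty(\epsilon,n)$ is the maximum, over $\|x_1\|,\dots,\|x_n\|\le1$, of the least number of $\infty$-norm balls of radius $\epsilon$ that cover $\{(w^Tx_i)_{i\le n}:\|w\|_*\le1\}$. We define $\mathcal N_2(\epsilon,n)$ in the same way, using 2-norm balls of radius $\epsilon\sqrt n$.*

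**Definition 2.2** *The type 2 constant of a norm is the least $\tau$ such that $E\|\sum_i\xi_ix_i\|^2\le\tau^2\sum_i\|x_i\|^2$ for all finite sequences $(x_i)$.*

By Jensen's inequality, the same estimate holds for random signs with $\tau\sqrt{\pi/2}$ in place of $\tau$. We shall use the following consequence of Pisier's theorem [12]. There are $p>1$ and $K$, depending only on $\tau$, such that a randomly signed sum of $s$ vectors from the dual unit ball has expected dual norm at most $Ks^{1/p}$.

The next lemma is known. For completeness we include a proof, which follows the entropy duality argument of [4, 1].

**Lemma 2.1** *If the type 2 constant is at most $\tau$, then for all $n$ and $0<\epsilon\le1$,*

$$\ln\mathcal N_2(\epsilon,n)\le C_\tau/\epsilon^2,\qquad\ln\mathcal N_\infty(\epsilon,n)\le C_\tau\ln(2n)/\epsilon^2,$$

*where $C_\tau$ depends only on $\tau$.*

*Proof.* Fix the sample. Sudakov's inequality [9] gives $\epsilon\sqrt{n\ln\mathcal N_2}\lesssim E\|\sum_i\xi_ix_i\|\le\tau\sqrt n$, which is the first bound.

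Let $B$ be the dual unit ball, and put $|w|=\max_i|w^Tx_i|$. Choose a maximal sequence $w_1,\dots,w_M\in B$ in which each term has $|\cdot|$-distance at least $\epsilon/2$ from the convex hull of the earlier terms. By separation, there are $u_j\in\mathrm{conv}\{\pm x_i\}$ with $(w_j-w_l)^Tu_j\ge\epsilon/2$ for $l<j$.

Divide $[-1,1]$ into at most $9/\epsilon$ intervals of length at most $\epsilon/4$. If $l<j$ and the numbers $w_l^Tu_l$ and $w_j^Tu_j$ lie in the same interval, then $w_l^T(u_l-u_j)\ge\epsilon/4$, so that $\|u_l-u_j\|\ge\epsilon/4$. By Maurey's sampling argument, every point of $\mathrm{conv}\{\pm x_i\}$ is within $\epsilon/10$ of an average of $s\lesssim\tau^2/\epsilon^2$ of the points $\pm x_i$. Hence $M\le(9/\epsilon)(2n)^s$.

The same sampling argument in the dual norm gives an $s_0$, depending only on $\tau$, such that each point of $\mathrm{conv}\{w_j\}$ lies in $\bar w+B/4$ for an average $\bar w$ of $s_0$ of the $w_j$. By maximality, $B$ lies within $|\cdot|$-distance $\epsilon/2$ of these $M^{s_0}$ translates of $B/4$. Therefore $\mathcal N_\infty(\epsilon,n)\le[(9/\epsilon)(2n)^s]^{s_0}\mathcal N_\infty(2\epsilon,n)$. Iterating until the radius is at least 1 proves the second bound. □

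### 2.2 Perturbation model

For a lower bound, it is enough to consider the simplest case of the model in Section 4.3 of [18]. The data consist of one unit vector $x$ with label $+1$, and only $x$ is perturbed. The best weight vector in the dual unit ball gives this example the score 1.

**Definition 2.3** *A rule is any map $A$ from the unit sphere to $R^d$ such that $A(x)^Tx\ge1$ for all $x$. Its modulus of stability is*

$$\omega_A(\delta)=\sup\{\|A(x)-A(x')\|_*:\ \|x\|=\|x'\|=1,\ \|x-x'\|\le\delta\}.$$

Thus $\omega_A(\delta)$ is the largest change in the score of a unit test point. The accuracy requirement is mild. For instance, suppose that an algorithm comes within $1/2$ of the smallest hinge loss attainable with $\|w\|_*\le1$. Then twice its output is a rule.

The usual leave-one-out argument shows that a bounded stable rule forces the Rademacher averages of the whole linear class to tend to zero at a dimension independent rate.

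**Proposition 2.1** *Let $A$ be a rule with $\|A(x)\|_*\le a$ for all $x$. If $\|x_i\|\le1$ and the $\sigma_i$ are independent random signs, then $\bar x=\frac1n\sum_{i=1}^n\sigma_ix_i$ satisfies*

$$E\|\bar x\|^2\le 2a/\sqrt n+\omega_A(2/\sqrt n).$$

*Proof.* Extend $A$ by $A(tx)=tA(x)$ for $t\ge0$. Let $x,x'$ be in the unit ball, with $\|x-x'\|\le1/n$. If both have norm at most $1/\sqrt n$, then $\|A(x)-A(x')\|_*\le2a/\sqrt n$. Otherwise their normalizations are within $2/\sqrt n$ of each other, and the difference is at most $a/n+\omega_A(2/\sqrt n)$. It remains to note that

$$E\|\bar x\|^2\le EA(\bar x)^T\bar x=\frac1n\sum_iE\,\sigma_i\,[A(\bar x)-A(\bar x-\sigma_ix_i/n)]^Tx_i .\qquad□$$

The rest of the paper shows that the converse fails.

## 3 A norm on the infinite tree

Let $m\ge8$, and let $T$ be the infinite $m$-regular tree, with graph distance $\rho$. We fix the parameters

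$$L=m^3,\qquad J=m^4,\qquad k=16^J,\qquad D=m^6 .$$

They satisfy $m^L\le2^J$, $2L<D$ and $k\le e^{D/m}$. No constant hidden in $\lesssim$ depends on $m$.

### 3.1 Step functions

A *step function* is a real function on the vertices of $T$ that jumps across only finitely many edges. For such a function $F$ and an integer $t$, put

$$\mathrm{Var}(F)=\|F\|_\infty+\sum_{\text{edges }uv}|F(u)-F(v)|,\qquad [F]_t=\max\{2^{t/4}\|F\|_\infty,\ 2^{-3t/4}\mathrm{Var}(F)\}.$$

Define

$$\|F\|_Y^2=\inf\Big\{\sum_t[F_t]_t^2:\ F=\sum_tF_t\Big\},$$

where the infimum is over finite sums of step functions. This is a tree version of the norm in [13], and it is invariant under automorphisms of $T$.

Since $\|F_t\|_\infty\le\min(2^{-t/4},2^{3t/4})[F_t]_t$, the Cauchy–Schwarz inequality gives

$$\|F\|_\infty\lesssim\|F\|_Y. \tag{2}$$

If $F$ has at most $s\ge1$ jumps, then using a single level with $s\le2^t<2s$ gives

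$$\|F\|_Y\lesssim s^{1/4}\|F\|_\infty . \tag{3}$$

**Lemma 3.1** *The type 2 constant of $\|\cdot\|_Y$ is bounded by a universal constant.*

*Proof.* Step 1 (truncation). Let $W$ be a random step function whose jumps lie in a fixed set of at most $2^s$ edges, where $s\ge0$ is an integer. Suppose that each $W(u)$ is a centered Gaussian variable with variance at most $\beta^2$.

For $l\ge0$, let $W_l$ be the truncation of $W$ to $[-(l+1)\beta,(l+1)\beta]$ minus its truncation to $[-l\beta,l\beta]$. Then $W=\sum_lW_l$, and the sum is finite for each outcome. We have $\|W_l\|_\infty\le\beta$ and $EW_l(u)^2\le2\beta^2e^{-l^2/2}$. Moreover, $\mathrm{Var}(W_l)$ is bounded by a sum of at most $4\cdot2^s$ terms $|W_l(u)|$ at fixed vertices. It follows that

$$(E[W_l]_{s-l}^2)^{1/2}\lesssim2^{(s-l)/4}\beta\,(1+2^le^{-l^2/4})\lesssim2^{(s-l)/4}\beta. \tag{4}$$

Step 2 (chaining). Fix $t\ge0$, and let $Z=\sum_i\xi_iF_i$. Put $\sigma^2=\sum_i[F_i]_t^2$, which we may assume positive, and $\beta=2^{-t/4}\sigma$. Then $EZ(u)^2\le\beta^2$. Give the edge $uv$ the length $\sum_i\|F_i\|_\infty|F_i(u)-F_i(v)|$. The total length of $T$ is at most $2^t\beta^2$. For any two vertices, $E(Z(u)-Z(v))^2$ is at most twice the length of the path joining them.

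For each $j\ge0$, we can delete at most $2^{t+2j+1}$ edges so that every remaining component has diameter at most $4^{-j}\beta^2$ in this length. To see this, measure length from a fixed root, and delete the edges that cross a randomly shifted grid of spacing $4^{-j}\beta^2/2$. The diameter bound always holds, and the expected number of deleted edges is at most $2^{t+2j+1}$. Fix a shift that attains this bound.

Let $Z_j$ be equal, on each component, to the value of $Z$ at a fixed vertex of that component, and put $Z_{-1}=0$. For large $j$, all edges of positive length are deleted, so that $Z_j=Z$. The difference $Z_j-Z_{j-1}$ jumps within a fixed set of at most $2^{t+2j+2}$ edges, and its values have standard deviation at most $5\cdot2^{-j}\beta$. By (4),

$$Z=\sum_{j,l\ge0}W_{j,l},\qquad (E[W_{j,l}]_{t+2j+2-l}^2)^{1/2}\lesssim2^{-j/2-l/4}\sigma . \tag{5}$$

Step 3 (summing over levels). Given step functions $F_i$, write $F_i=\sum_{t\ge0}F_{i,t}$ with $\sum_t[F_{i,t}]_t^2\lesssim\|F_i\|_Y^2$. Negative levels are not needed: since $[F]_0=2^{3t/4}[F]_t$ for $t<0$, they can be merged into level 0 at the cost of a constant factor.

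Apply (5) to $\sum_i\xi_iF_{i,t}$ for each $t$, and call the resulting terms $W_{t,j,l}$. For fixed $j$ and $l$, the levels $t+2j+2-l$ are distinct. Hence

$$\Big(E\Big\|\sum_tW_{t,j,l}\Big\|_Y^2\Big)^{1/2}\lesssim2^{-j/2-l/4}\Big(\sum_i\|F_i\|_Y^2\Big)^{1/2}.$$

Summing over $j$ and $l$ proves the lemma. □

### 3.2 Slowly varying Hilbert norms

We next need a Hilbert norm in which adjacent vertices are close, while a rapidly decaying function of the distance is a bounded functional. We take

$$\varphi(j)=e^{-j^2/(4m^2)} .$$

The construction is a concrete form of the representations in [14]. Uniform multiplier bounds for Gaussian functions of the distance appear in [10]. We prove the estimates that we need directly.

For $r\ge0$, let

$$s=1+(1+2\mathrm i)r,\qquad z=e^{-s/m},\qquad\eta=1-|z| .$$

Then $|z|\le e^{-1/m}$ and $\eta\le(1+r)/m$. Integrating the derivative of $t\mapsto e^{-ts/m}$ over $[0,1]$ gives $|1-z|\le\eta|s|/\mathrm{Re}\,s\le\sqrt5\,\eta$. In particular, $|1-z^2|\le5\eta$.

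For real $t$, the Gaussian integral gives

$$e^{-t^2/4}=\frac1{\mathrm i\sqrt\pi}\int_{\mathrm{Re}\,s=1}e^{s^2-st}\,ds .$$

We may bend the contour onto the rays $1+(1\pm2\mathrm i)r$, since $\mathrm{Re}\,s^2$ tends to $-\infty$ quadratically in the regions swept out. On these rays, $\mathrm{Re}\,s^2=1+2r-3r^2\le3/2-r^2$. Taking $t=j/m$, we obtain

$$\varphi(j)=\mathrm{Re}\int_0^\infty\kappa(r)z^j\,dr,\qquad \kappa(r)=\frac{2(1+2\mathrm i)}{\mathrm i\sqrt\pi}e^{s^2},\qquad|\kappa(r)|\lesssim e^{-r^2}. \tag{6}$$

Choose a root $o$, and say that $u$ is *below* $v$ if $v$ lies on the path from $o$ to $u$, endpoints included. For a finitely supported real function $b$ on the vertices, define

$$S_v(b)=\sum_{u\text{ below }v}z^{\rho(v,u)}b(u),\qquad Q_o(b)=|S_o(b)|^2+\eta\sum_{v\ne o}|S_v(b)|^2,$$

and

$$\|b\|_o^2=\int_0^\infty Q_o(b)\,e^{-r^2}dr .$$

This is a Hilbert norm. We write $1_v$ for the indicator of the vertex $v$.

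**Lemma 3.2** *For every root $o$:*

1. *$\|b\|_{o'}\le8\|b\|_o$ for every other root $o'$;*
2. *$\|1_v\|_o\lesssim1$, and $\|1_u-1_v\|_o\lesssim m^{-1/2}$ if $u$ and $v$ are adjacent;*
3. *$|\sum_v\varphi(\rho(u,v))b(v)|\lesssim\|b\|_o$ for every $u$;*
4. *if at most $k$ functions $b_\nu$ are supported in subtrees at mutual distance at least $D$, then $\|\sum_\nu b_\nu\|_o^2\lesssim\sum_\nu\|b_\nu\|_o^2$.*

*Proof.* *1.* Fix $r$, and let $o=v_0,\dots,v_p=o'$ be the path between the roots. Vertices off this path contribute equally to $Q_o$ and $Q_{o'}$. Let $a_j$ be the sum of $z^{\rho(v_j,u)}b(u)$ over those $u$ whose nearest vertex on the path is $v_j$. The values of $S_{v_i}(b)$ for the two roots are

$$P_i=\sum_{j\ge i}z^{j-i}a_j,\qquad P_i'=\sum_{j\le i}z^{i-j}a_j .$$

With $P_{p+1}=0$, we have $a_j=P_j-zP_{j+1}$, and so

$$P_i'=z^iP_0+(1-z^2)\sum_{j=1}^iz^{i-j}P_j-zP_{i+1}.$$

Put $\alpha^2=\eta\sum_{j\ge1}|P_j|^2$, and note that $\eta\sum_{i\ge0}|z|^i=1$. Young's convolution inequality and the Cauchy–Schwarz inequality give, respectively,

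$$\Big(\eta\sum_i|P_i'|^2\Big)^{1/2}\le|P_0|+6\alpha,\qquad|P_p'|\le|P_0|+5\alpha .$$

The squares of the right sides add up to at most $63(|P_0|^2+\alpha^2)$. Hence

$$Q_{o'}(b)\le64\,Q_o(b), \tag{7}$$

and we integrate over $r$.

*2.* By part 1, we may choose the root. We have $Q_v(1_v)=1$ and $Q_u(1_u-1_v)=|1-z|^2+\eta\le6(1+r)/m$.

*3.* Take $u$ as the root. By (6), the sum equals $\mathrm{Re}\int_0^\infty\kappa(r)S_u(b)\,dr$. Now apply the Cauchy–Schwarz inequality and part 1.

*4.* Fix $r$. Let $U_\nu$ be the subtree supporting $b_\nu$, and let $u_\nu$ be its vertex nearest to $o$. Split the vector $(S_v(b_\nu))_v$ into its part on the vertices at distance less than $D/2$ from $U_\nu$, and a remainder. The first parts have disjoint supports.

The remainder lives on the path from $o$ to $u_\nu$, where $S_v(b_\nu)=z^{\rho(v,u_\nu)}S_{u_\nu}(b_\nu)$. All of $U_\nu$ is below $u_\nu$, so $|S_{u_\nu}(b_\nu)|^2\le Q_{u_\nu}(b_\nu)$. By (7), the weighted sum of squares of the remainder is at most $128|z|^DQ_o(b_\nu)$. Thus

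$$Q_o\Big(\sum_\nu b_\nu\Big)\lesssim(1+k|z|^D)\sum_\nu Q_o(b_\nu).$$

Since $k|z|^D\le ke^{-D/m}\le1$, integration finishes the proof. □

### 3.3 Flows

A *flow* on a graph is a finite linear combination of symbols $e_{uv}$, one for each oriented edge, subject to $e_{vu}=-e_{uv}$. After fixing orientations, it is a vector with one coordinate for each edge, and $\|x\|_p$ denotes its usual $p$-norm. On an $m$-regular graph, we put

$$\mu_v=\frac1m\sum_{u\sim v}e_{vu}.$$

For an oriented edge $uv$ of $T$, let $F_{uv}$ be the step function equal to $1$ at vertices nearer to $u$ and to $-1$ at vertices nearer to $v$. Given a root $o$, let $(\zeta_v)$ be a centered Gaussian process with $E(\sum_vb(v)\zeta_v)^2=\|b\|_o^2$. Define a linear map from flows to random step functions by

$$\Theta e_{uv}=\tfrac12(\zeta_u+\zeta_v)F_{uv},$$

and set

$$N_o(x)^2=E\|\Theta x\|_Y^2+\|x\|_2^2,\qquad N(x)=\sup_oN_o(x).$$

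The norm $N$ is invariant under automorphisms of $T$.

We shall use the standard Gaussian comparison. If $\mathrm{cov}(\zeta')\le K^2\mathrm{cov}(\zeta)$, then $E\|\sum_v\zeta_v'F_v\|^2\le K^2E\|\sum_v\zeta_vF_v\|^2$ for any vectors $F_v$ in any normed space. Indeed, $K\zeta$ is distributed as $\zeta'$ plus an independent centered vector, so Jensen's inequality applies. In particular, part 1 of Lemma 3.2 gives $N_o\le N\le8N_o$.

For a vertex $u$, define a linear functional $h_u$ on flows by

$$h_u(e_{vv'})=\tfrac12(\varphi(j)+\varphi(j+1))\quad\text{if }\rho(u,v)=j,\ \rho(u,v')=j+1\le L,$$

and let it vanish on edges outside the ball of radius $L$ about $u$. Note that $h_u(\mu_u)\ge1/2$.

**Lemma 3.3** *The norm $N$ has the following properties:*

1. *its type 2 constant is bounded by a universal constant;*
2. *$N(e_{uv})\lesssim1$ and $N(\mu_u-\mu_v)\lesssim m^{-1/2}$ for adjacent $u,v$;*
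3. *$|h_u(x)|\lesssim N(x)$ for all $u$ and $x$;*
4. *if at most $k$ flows $x_\nu$ are supported in subtrees at mutual distance at least $D$, then $N(\sum_\nu x_\nu)^2\lesssim\sum_\nu N(x_\nu)^2$.*

*Proof.* It is enough to consider $N_o$ for one root. Part 1 follows from Lemma 3.1 and Fubini's theorem.

*2.* The first estimate follows from (3) and part 2 of Lemma 3.2. For the second, observe that $\frac1m\sum_{u\sim v}F_{vu}=1-\frac2m(1-1_v)$. Consequently,

$$\Theta\mu_v=\zeta_v\cdot1-\frac{2\zeta_v}m(1-1_v)+\frac1{2m}\sum_{u\sim v}(\zeta_u-\zeta_v)F_{vu}.$$

By (3) and Lemma 3.2, the last two terms have root mean square $Y$-norms $O(m^{-3/4})$ and $O(m^{-1/2})$. The first term changes by $O(m^{-1/2})$, in the same sense, when $v$ is replaced by a neighbor. Finally, $\|\mu_v\|_2=m^{-1/2}$.

*3.* Write $x=\sum x_{vv'}e_{vv'}$. The value of $\Theta x$ at $u$ is $\sum_vb(v)\zeta_v$, where

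$$b=\tfrac12\sum x_{vv'}F_{vv'}(u)(1_v+1_{v'}).$$

By (2), $\|b\|_o\lesssim N_o(x)$. The expression $\sum_v\varphi(\rho(u,v))b(v)$ is $h_u(x)$ without the cutoff at distance $L$, and part 3 of Lemma 3.2 bounds it by $O(N_o(x))$. The squares of the coefficients removed by the cutoff add up to at most

$$\sum_{j\ge L}m^{j+1}\varphi(j)^2\le m\sum_{j\ge L}(me^{-m/2})^j\le1 .$$

The cutoff therefore changes the value by at most $\|x\|_2$.

*4.* The function $\Theta x_\nu$ involves only those $\zeta_v$ with $v$ in the $\nu$-th subtree. By part 4 of Lemma 3.2 and Gaussian comparison, we may replace these groups of variables by independent copies, at the cost of a constant factor. The terms $\Theta x_\nu$ are then independent and symmetric. Insert random signs and apply Lemma 3.1. The squared 2-norms add because the supports are disjoint. □

## 4 Instability in finite dimensions

The counting argument that produces instability requires a finite regular graph. A finite part of the tree will not do, because most of its vertices are on the boundary.

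### 4.1 Transfer to a finite graph

Put $D_j=(3k)^jD$. Erdős and Sachs [6] proved that for every $\ell\ge3$, there is an $m$-regular graph with girth at least $\ell$ and at most $m^\ell$ vertices. Let $G$ be such a graph for $\ell=10D_J$. Its flows form a space $R^d$, with

$$\ln\ln d\lesssim m^8. \tag{8}$$

A *patch* is a connected subgraph of $G$ whose diameter, measured within the subgraph, is at most $2D_J$. A connected graph of diameter $\Delta$ that has a cycle has one of length at most $2\Delta+1$. Therefore a patch is a tree, and so is the union of two intersecting patches.

A finite tree with degrees at most $m$ embeds in $T$, and any two embeddings differ by an automorphism. Hence $N(x)$ is well defined for a flow supported in a patch, and it does not depend on the patch. The functionals $h_u$ are defined on $G$ by the same formula as on $T$.

**Definition 4.1** *For $0\le j\le J$, a $j$-atom is a sum of at most $k$ flows $x_\nu$ with $\sum_\nu N(x_\nu)^2\le1$, supported in patches that have diameter at most $D_j$ and mutual distance at least $D$ in $G$.*

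For $j<J$, let $|\cdot|_j$ be the norm whose unit ball is the convex hull of the $j$-atoms. At the last level, put $|x|_J=\|x\|_4$. Every atom has 2-norm at most 1, so a $J$-atom also satisfies $|x|_J\le1$. Our norm on $R^d$ is

$$\|x\|^2=\min\Big\{\sum_{j=0}^J4^j|x_j|_j^2:\ x=\sum_{j=0}^Jx_j\Big\}. \tag{9}$$

The point of the levels is that a Gaussian sum of $j$-atoms, however long, is a multiple of a $(j+1)$-atom plus a term of very small 4-norm. Moving up one level costs only a factor of 2. At level $J$, the weight is large enough for the 4-norm alone to control $h_u$, so the patches never need to become large enough to contain a cycle.

**Lemma 4.1** *For all adjacent vertices $u,v$ of $G$,*

$$\|e_{uv}\|\lesssim1,\qquad\|\mu_u-\mu_v\|\lesssim m^{-1/2},\qquad\|\mu_u\|\gtrsim1 .$$

*Proof.* A flow supported in a patch of diameter at most $D_0$ satisfies $\|x\|\le|x|_0\le N(x)$. The first two estimates thus follow from part 2 of Lemma 3.3.

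Since $2L<D$, the ball of radius $L$ about $u$ meets at most one patch of a given atom. If it meets one, their union is a patch. Embedding this union in $T$ and using part 3 of Lemma 3.3, we see that $h_u$ is universally bounded on atoms. Hence $|h_u(x)|\lesssim|x|_j$ for $j<J$.

The ball has at most $m^L\le2^J$ edges, and the coefficients of $h_u$ are at most 1 in absolute value. So $|h_u(x)|\le2^J|x|_J$. For an optimal decomposition in (9), we obtain

$$|h_u(x)|\lesssim\sum_{j<J}|x_j|_j+2^J|x_J|_J\lesssim\|x\| .$$

The third estimate now follows from $h_u(\mu_u)\ge1/2$. □

**Lemma 4.2** *The type 2 constant of the norm (9) is bounded by a universal constant.*

*Proof.* For $j<J$, define the norm

$$\pi_j(x)=\min\{|x'|_{j+1}+2^J\|x''\|_4:\ x=x'+x''\}.$$

We first prove that

$$E\,\pi_j\Big(\sum_i\xi_ix_i\Big)^2\lesssim\sum_i|x_i|_j^2. \tag{10}$$

The left side is convex in each $x_i$. By this and homogeneity, we may assume that $x_i$ is $t_i$ times a $j$-atom, where $\sum_it_i^2=1$. Write $x_i=\sum_\nu x_{i,\nu}$ accordingly, so that $\sum_{i,\nu}N(x_{i,\nu})^2\le1$. Let $Z=\sum_i\xi_ix_i$.

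Step 1 (locating the large coordinates). The coordinate of $Z$ at an edge $e$ has variance $v(e)=\sum_{i,\nu}x_{i,\nu}(e)^2$. Since $N$ dominates the 2-norm, $\sum_ev(e)\le1$. Thus the set $S=\{e:v(e)\ge1/k\}$ has at most $k$ elements.

For each $e\in S$, take the ball of radius $D_j$ about one of its endpoints. This ball contains every patch of diameter at most $D_j$ that contains $e$. As long as two of the current subgraphs are at distance less than $D$, replace them by their union together with a shortest path between them. We end with at most $k$ patches $U_l$, at mutual distance at least $D$, each of diameter at most $k(2D_j+D)\le D_{j+1}$. They do not depend on the $\xi_i$.

Step 2 (the local part). If the support of $x_{i,\nu}$ meets $S$, then its patch lies in exactly one $U_l$, and we assign $x_{i,\nu}$ to that $l$. Let $x_i^l$ be the sum of the pieces of $x_i$ assigned to $l$. Put $Z^l=\sum_i\xi_ix_i^l$ and $Z'=\sum_lZ^l$.

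Embed $U_l$ in $T$. Distances within $U_l$ are at least the distances in $G$, so the patches of the pieces of $x_i^l$ remain at mutual distance at least $D$. By Definition 4.1 and parts 1 and 4 of Lemma 3.3,

$$E|Z'|_{j+1}^2\le\sum_lE\,N(Z^l)^2\lesssim\sum_{l,i}N(x_i^l)^2\lesssim\sum_{i,\nu}N(x_{i,\nu})^2\le1 .$$

Step 3 (the remainder). The vector $Z''=Z-Z'$ is formed from the unassigned pieces, so it vanishes on $S$. The pieces of each $x_i$ have disjoint supports, so every other coordinate of $Z''$ has variance at most $v(e)<1/k$. Therefore

$$E\|Z''\|_4^4\le3\sum_{e\notin S}v(e)^2\le3/k .$$

As $k=16^J$, we get $4^JE\|Z''\|_4^2\le\sqrt3$. This proves (10).

Step 4 (summing over levels). Now let the $x_i$ be arbitrary, with optimal decompositions $x_i=\sum_jx_i^{(j)}$ in (9). Put $Z_j=\sum_i\xi_ix_i^{(j)}$. For $j<J$, choose a splitting $Z_j=Z_j'+Z_j''$ that attains $\pi_j(Z_j)$. Place $Z_j'$ at level $j+1$, and place $Z_j''$ and $Z_J$ at level $J$. The triangle inequality gives

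$$\Big\|\sum_i\xi_ix_i\Big\|\le\Big(\sum_{j<J}4^{j+1}\pi_j(Z_j)^2\Big)^{1/2}+\sum_{j<J}\pi_j(Z_j)+2^J\|Z_J\|_4 .$$

By the Cauchy–Schwarz inequality, the second term is at most the first. The 4-norm has type 2 constant at most $3^{1/4}$. Together with (10), this yields

$$E\Big\|\sum_i\xi_ix_i\Big\|^2\lesssim\sum_i\sum_{j=0}^J4^j|x_i^{(j)}|_j^2=\sum_i\|x_i\|^2 .\qquad□$$

### 4.2 Consequences for linear classifiers

**Theorem 4.1** *There are universal constants $C,c>0$ such that for every $\delta\in(0,1]$, there is a norm on $R^d$, for some $d\le\exp\exp(C\delta^{-16})$, with the following properties.*

1. *Its type 2 constant is at most $C$, and for all $n\ge1$ and $0<\epsilon\le1$,*
$$\ln\mathcal N_2(\epsilon,n)\le C/\epsilon^2,\qquad\ln\mathcal N_\infty(\epsilon,n)\le C\ln(2n)/\epsilon^2 .$$
2. *Every rule $A$ satisfies $\omega_A(\delta)\ge c$.*

*Proof.* Use the norm (9). Part 1 follows from Lemmas 4.2 and 2.1.

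Put $x_v=\mu_v/\|\mu_v\|$. By Lemma 4.1, adjacent vertices satisfy

$$\|x_u-x_v\|\le2\|\mu_u-\mu_v\|/\|\mu_u\|\lesssim m^{-1/2}.$$

Choose $m\ge8$ of order $\delta^{-2}$ so that this distance is at most $\delta$. The bound on $d$ is then (8).

Let $A$ be a rule, and put $w_v=A(x_v)$. Then $w_v^T\mu_v\ge\|\mu_v\|\gtrsim1$. Since $e_{uv}=-e_{vu}$,

$$\sum_vw_v^T\mu_v=\frac1m\sum_{\text{edges }uv}(w_v-w_u)^Te_{vu}.$$

The number of edges is $m/2$ times the number of vertices. So the average of $(w_v-w_u)^Te_{vu}$ over the edges is twice the average of $w_v^T\mu_v$ over the vertices. As $\|e_{vu}\|\lesssim1$, some edge has $\|w_v-w_u\|_*\gtrsim1$. □

Randomization does not help. If $A(x)$ is an integrable random vector with $EA(x)^Tx\ge1$, then its mean is a rule. Hence for some unit vectors $x,x'$ within distance $\delta$, we have $E\|A(x)-A(x')\|_*\ge c$ under every coupling.

The instability also affects the predicted labels, and not just the scale of $w$.

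**Corollary 4.1** *Let $0<\gamma\le1$, and take the norm of Theorem 4.1 with $\delta\le c\gamma^2/4$. Suppose that $\|A(x)\|_*\le1$ and $A(x)^Tx\ge\gamma$ for every unit vector $x$. Then there are unit vectors $x,x',t$ such that $\|x-x'\|\le\delta$ and*

$$A(x)^Tt\ge c\gamma^2/8,\qquad A(x')^Tt\le-c\gamma^2/8 .$$

*Proof.* Apply the proof of Theorem 4.1 to the rule $A(x)/(A(x)^Tx)$. It gives unit vectors $x,x'$ within distance $\delta$, with outputs $w,w'$ of dual norm at most $1/\gamma$, and a unit vector $t_0$ with $(w-w')^Tt_0\ge c$. Put $\theta=(w+w')^Tt_0/2$ and $t_1=t_0-\theta x$. Since $w^Tx=w'^Tx'=1$ and $|\theta|\le1/\gamma$,

$$w^Tt_1\ge c/2,\qquad w'^Tt_1\le-c/2+\delta/\gamma^2\le-c/4,\qquad\|t_1\|\le2/\gamma .$$

The vectors $A(x)$ and $A(x')$ are multiples of $w$ and $w'$ by factors of at least $\gamma$. Take $t=t_1/\|t_1\|$. □

All values of $\delta$ can be handled in a single space.

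**Corollary 4.2** *There is a separable reflexive Banach space $X$ of type 2 such that no uniformly continuous map $A$ from the unit sphere of $X$ to $X^*$ satisfies $\inf_x\langle A(x),x\rangle>0$.*

*Proof.* Let $X$ be the $\ell_2$-sum of the spaces in Theorem 4.1 for $\delta=1,1/2,1/3,\dots$. It is separable and reflexive, and its type 2 constant is at most $C$. After multiplication by a fixed constant, a map with positive infimum restricts to a rule on each summand. Its modulus is then at least $c$ at every positive distance. □

## 5 Discussions

We have examined whether the two kinds of dimension independence in [18] must occur together. The covering number bounds extend to every norm of type 2. The perturbation bound does not, even if we allow an arbitrary modulus of continuity, replace (1) by an arbitrary rule with linear output, and ask for only a fixed fraction of the best margin. For general norms, stability under observation noise is therefore a strictly stronger requirement than uniform convergence. The example does not affect the results of [18] for $p$-norms.

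Apart from (8), the construction used only the regularity and the girth of $G$, so $G$ may be an expander. Vertices at distance greater than $L$ satisfy $\|\mu_u-\mu_v\|\gtrsim h_u(\mu_u-\mu_v)\ge1/2$, whereas adjacent ones are within $O(m^{-1/2})$. Thus, over regular graphs of unrestricted degree, the constant in the vector valued Poincaré inequality (see [11]) cannot be bounded in terms of the spectral gap and the type 2 constant alone. This is consistent with Lafforgue's expanders for spaces of nontrivial type [8], which have bounded girth.

Finally, our lower bound takes effect only in very high dimensions: the perturbations in Theorem 4.1 have size $O((\ln\ln d)^{-1/16})$. We have not tried to optimize the exponent, and we do not know whether the double logarithm is necessary.
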